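\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\IPC}{\mathrm{IPC}}
\newcommand{\IEL}{\mathrm{IEL}}
\newcommand{\PLL}{\mathrm{PLL}}
\newcommand{\push}{\operatorname{push}}
\newcommand{\pop}{\operatorname{pop}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}

\title{The Burnside Property of Substitutions in Intuitionistic Epistemic Logic, Lax Logic and $\IPC$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the Burnside problem for substitutions in the intuitionistic epistemic logics $\IEL^-$ and $\IEL$, in propositional lax logic $\PLL$, and in intuitionistic propositional logic $\IPC$. Consider the monoid generated, up to provable equivalence, by finitely many substitutions that move only $n$ given variables and may contain arbitrary parameters. For $n=1$ in the three modal logics, and for $n\leq2$ in $\IPC$, this monoid is finite as soon as each of its elements has finitely many powers, and its finiteness is decidable. Both bounds are exact: with one more variable, finiteness is undecidable, and there is an infinite monoid of this kind satisfying $\sigma^2=\sigma^3$. We also show that Ruitenburg's periodicity theorem fails in $\PLL$, which answers a question of Litak. The proofs use finite Kripke models.
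\end{abstract}

\section{Introduction}

Iterating a formula $\alpha(p)$ produces the sequence $p,\alpha(p),\alpha(\alpha(p)),\ldots$. The basic result about such sequences is Ruitenburg's theorem~\cite{Ruitenburg}: in intuitionistic propositional logic $\IPC$, each of them eventually repeats with period at most two, although there are infinitely many inequivalent formulas in one variable. In particular, monotone formulas reach their least fixed points in finitely many steps. Ghilardi and Santocanale~\cite{GS} gave a semantic proof and showed that periodicity can fail for substitutions that move two variables.

Iterations that do not stop are a source of failures of uniform interpolation, as Kowalski and Metcalfe~\cite{KM} showed in a general algebraic setting. Li~\cite{Li} recently used the iteration of $\Box p$ to refute uniform interpolation for the intuitionistic epistemic logics $\IEL^-$ and $\IEL$ of Artemov and Protopopescu~\cite{AP}. That paper ends by observing that an axiom $\Box^{n+1}\varphi\to\Box^n\varphi$ stops this particular iteration. For $n=1$ one obtains propositional lax logic $\PLL$~\cite{Goldblatt,FM}. Litak~\cite[Open Problem~1]{Litak}, having shown that Ruitenburg's theorem fails in many modal logics, including $\IEL^-$, asked whether it holds in $\PLL$.

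It does not: a short argument shows that the iterates of $\Box p\lor(\Box p\to p)$ are pairwise inequivalent in $\PLL$ (Theorem~\ref{thm:lax}). So none of these axioms stops all iterations. Our subject is what survives of Ruitenburg's theorem in this situation. Can one decide whether a given iteration stops? And if finitely many operations produce infinitely many formulas by composition, is the iteration of a single composite always responsible?

The second question is the Burnside problem. Call a substitution \emph{periodic} if it has finitely many powers up to equivalence. A logic has the \emph{Burnside property in $n$ variables} if every finitely generated monoid of periodic substitutions that move only $n$ given variables is finite. Other variables may occur as parameters. For matrices over a field, the corresponding property holds in every dimension~\cite{MZ}, and over the rationals finiteness is decidable~\cite{MS}. For substitutions, we prove that the answers depend on $n$ as follows (Theorems~\ref{thm:positive} and~\ref{thm:negative}).

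\begin{center}
\begin{tabular}{l|c|c}
 & Burnside property holds, & Burnside property fails,\\
 & finiteness is decidable & finiteness is undecidable\\ \hline
$\IEL^-$, $\IEL$, $\PLL$ & $n=1$ & $n\geq2$\\
$\IPC$ & $n\leq2$ & $n\geq3$
\end{tabular}
\end{center}

In particular, it is decidable whether the iteration of an arbitrary formula is periodic in $\IEL^-$, $\IEL$ or $\PLL$, and whether a two-variable substitution is periodic in $\IPC$. The counterexamples in the last column have no parameters and satisfy $\sigma^2=\sigma^3$. This identity cannot be strengthened to $\sigma=\sigma^2$, because finitely generated idempotent monoids are finite~\cite{GR}.

The positive results start from a simple consequence of persistence. If all moved variables are false at a point of a Kripke model, they are false at every point below it, whatever values they had before. We therefore classify points by the last time at which this happens. If the number of classes along a chain is bounded, the monoid is finite. If it is too large, a part of the model can be pumped, and this yields a non-periodic element. The pumping uses a grafting operation of the kind employed by Ghilardi and Zawadowski~\cite{GZ}. The argument applies directly to one variable. In $\IPC$, the result for one variable and Ruitenburg's theorem allow us to apply it a second time.

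The counterexamples follow the old idea of obtaining infinite periodic semigroups from square-free words~\cite{MH}. Our words are computations of a two-stack machine, supplied by Hooper's theorem~\cite{Hooper}. The difficulty is that a formula can compare only boundedly many consecutive stages of an iteration, whereas a push and its pop may be far apart. We store the stack in the branching of the model. The way a value is split into smaller pieces for this purpose is related to the compression technique of Atserias and Oliva~\cite{AO}.

Section~2 fixes the terminology and answers Litak's question. Section~3 proves the positive results. Section~4 represents stacks in posets, and Section~5 turns this representation into the counterexamples. Section~6 lists open questions.

\section{Preliminaries}

This section recalls the four logics and their finite models, and describes how substitutions act on models.

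\subsection{Logics and Models}

Formulas are built from variables and $\bot$ by $\land,\lor,\to,\Box$. The logic $\IEL^-$ extends $\IPC$ by the schemata $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$ and $\varphi\to\Box\varphi$. Adding $\Box\varphi\to\neg\neg\varphi$ gives $\IEL$. Adding $\Box\Box\varphi\to\Box\varphi$ instead gives $\PLL$, and adding both gives $\IEL+\PLL$. When the logic is $\IPC$, all formulas are box-free.

A \emph{model} is a tuple $(W,\leq,R,V)$ in which $(W,\leq)$ is a finite poset, $V$ assigns an upset to each variable, $R\subseteq{\leq}$, and $w\leq w'\mathrel Rx\leq x'$ implies $w\mathrel Rx'$. The formula $\Box\varphi$ is true at $w$ if $\varphi$ is true at all $R$-successors of $w$. The other clauses are the intuitionistic ones, and $\|\varphi\|$ denotes the upset where $\varphi$ is true. We say that $w$ \emph{sees} $x$ if $w\leq x$. The points that $w$ sees form its \emph{cone}, and truth at $w$ depends only on this cone.

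A point $s$ is \emph{solid} if $s\mathrel Rs$, and \emph{hollow} otherwise. A model is \emph{lax} if $w\mathrel Rx$ holds exactly when $w\leq s\leq x$ for some solid $s$. Any subset of a poset is the set of solid points of a unique lax relation. All models are $\IEL^-$-models. The $\IEL$-models are those with serial $R$, that is, those whose maximal points are solid. The $\PLL$-models are the lax models. The $\IPC$-models are those with $R=\varnothing$.

Each of the four logics $L$ is sound and complete for the $L$-models, and is therefore decidable. For $\IEL^-$ and $\IEL$, this follows from Kripke completeness~\cite{AP} by filtration: order the sets of true subformulas by inclusion, and put $t\mathrel Rt'$ if $t\subseteq t'$ and $\varphi\in t'$ whenever $\Box\varphi\in t$. For $\PLL$, it is the finite model property~\cite{Goldblatt}. Indeed, a finite model with dense $R$ is lax, since a long $R$-chain must repeat a point.

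Given a set $\Phi$ of formulas closed under subformulas, the \emph{type} of a point is the set of members of $\Phi$ true at it. An induction on formulas gives the following lemma.

\begin{lemma}\label{lem:local}
The type of $w$ is determined by the variables of $\Phi$ true at $w$, whether $w$ is solid, the set of types of the points $x>w$, and the set of types of the $R$-successors $x\neq w$.
\end{lemma}

\subsection{Substitutions and Periodicity}

Let $X$ be a finite set of variables. An \emph{$X$-substitution} is a substitution fixing all variables outside $X$. Variables outside $X$ that occur in $\sigma p$ for some $p\in X$ are its \emph{parameters}. We put $(\sigma\rho)p=\sigma(\rho p)$, and write $\sigma\equiv\rho$ if $\vdash_L\sigma p\leftrightarrow\rho p$ for all $p$. For a finite set $\Sigma$ of $X$-substitutions, $\langle\Sigma\rangle$ is the monoid generated by $\Sigma$ modulo $\equiv$.

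\begin{definition}[Burnside property]
A substitution $\sigma$ is \emph{periodic} in $L$ if $\sigma^i\equiv\sigma^j$ for some $i<j$. The logic $L$ has the \emph{Burnside property in $n$ variables} if, for $|X|=n$ and every finite set $\Sigma$ of $X$-substitutions, $\langle\Sigma\rangle$ is finite whenever all its elements are periodic.
\end{definition}

\begin{theorem}[Ruitenburg~\cite{Ruitenburg}]\label{thm:ruitenburg}
Every $\{p\}$-substitution is periodic in $\IPC$.
\end{theorem}

A substitution changes a valuation $V$ into the valuation $V^\sigma$ given by $V^\sigma(p)=\|\sigma p\|$. We have $V^{\sigma\rho}=(V^\sigma)^\rho$. Moreover, $\sigma\equiv\rho$ if and only if $V^\sigma=V^\rho$ in every $L$-model. The \emph{run} of a word $\sigma_1\cdots\sigma_N$ in a model is the sequence $V_0=V$, $V_k=V_{k-1}^{\sigma_k}$. Truth \emph{at time $k$} means truth under $V_k$.

\begin{theorem}\label{thm:lax}
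The substitution $p\mapsto\Box p\lor(\Box p\to p)$ is not periodic in any logic between $\IEL^-$ and $\IEL+\PLL$. In particular, Ruitenburg's theorem fails in $\PLL$.
\end{theorem}

\begin{proof}
Take a solid greatest point $*$ and, for $1\leq i\leq N$, a solid point $s_i$ and a hollow point $h_i$. Put both $s_i$ and $h_i$ below both $s_j$ and $h_j$ whenever $j<i$. The resulting lax relation is serial. Let $U_k=\{*\}\cup\{s_i,h_i:i\leq k\}$. If $k<N$ and $V(p)=U_k$, then
\[
\|\Box p\|=U_k\cup\{h_{k+1}\},\qquad \|\Box p\to p\|=U_k\cup\{s_{k+1}\}.
\]
Thus the substitution takes $U_k$ to $U_{k+1}$. Its first $N+1$ powers are therefore inequivalent, and $N$ is arbitrary.
\end{proof}

\section{The Burnside Property}

We first prove a finiteness criterion under an additional hypothesis, the existence of a control set, and then construct control sets. Throughout, $L$ is one of $\IPC$, $\IEL^-$, $\IEL$, $\PLL$, all models are $L$-models, and $\Sigma$ is a finite set of $X$-substitutions. Words are words over $\Sigma$. We disregard all variables other than those in $X$ and the parameters.

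A point is \emph{blank} if every variable in $X$ is false at it. A point that sees a blank point is blank.

\begin{definition}[Control set]
A \emph{control set} for $\Sigma$ is a set $\Phi$ of formulas such that:
\begin{enumerate}
\item $\Phi$ is closed under subformulas and is finite up to equivalence;
\item $p,\sigma p\in\Phi$ for all $p\in X$ and $\sigma\in\Sigma$;
\item if $\sigma\in\Sigma$ and a point is non-blank under both $V$ and $V^\sigma$, then its type under $V^\sigma$ is determined by $\sigma$ and its type under $V$, independently of the model.
\end{enumerate}
\end{definition}

Until Section~\ref{sec:control}, fix a control set with $d$ equivalence classes. By (2) and (3), the initial type of a point determines whether it stays non-blank during the run of a given word. If it does, the initial type also determines its types at all times.

In a run of length $N$, let $\lambda(w)$ be the last time at which $w$ is blank, and put
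\[
\mu(w)=\max\{\lambda(x):x>w\}.
\]
Each value is $-1$ if there is no such time or no such point. We have
\begin{equation}\label{eq:order}
\mu(x)\leq\lambda(x)\leq\mu(w)\leq\lambda(w)\qquad\text{whenever }w<x.
\end{equation}
The \emph{rank} of the run is the largest number of values that $\lambda$ takes on a chain.

\subsection{Runs of Bounded Rank}

\begin{lemma}\label{lem:bounded}
If every run has rank at most $r$, then $\langle\Sigma\rangle$ is finite, and a bound on its size can be computed from $\Sigma$, $d$ and $r$.
\end{lemma}

\begin{proof}
Consider a run of length $N$. A point is \emph{active at time $k$} if, for some $\varphi\in\Phi$, it is maximal among the points refuting $\varphi$ at time $k$. Call $w$ \emph{essential} if it is a maximal point, or $\mu(w)<\lambda(w)$, or it is active at some time $k\geq\lambda(w)$.

Take a chain on which $\lambda$ has a constant value $l$. Only its top point can be essential for one of the first two reasons. At most $d$ of its points are active at time $l$. If $w<x$ lie on the chain and have the same type at time $l+1$, then they have the same type at all later times, so $w$ is not active after time $l$. At most $d+1$ types occur on the chain at time $l+1$. Hence the chain has at most $2d+2$ essential points, and an arbitrary chain has at most $r(2d+2)$.

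Let $K$ be any set containing the essential points. Give $K$ the induced order, initial valuation and relation $R$. For $\PLL$, use instead the lax relation determined by the solid points in $K$, which is contained in $R$. Since $K$ contains the maximal points, the result is an $L$-model.

\smallskip\noindent
\emph{Claim.} Each $w\in K$ has the same type in the original run and in the run on $K$ at all times $k\geq\max(\mu(w),0)$.

\smallskip
We use induction from the top of the poset. By~\eqref{eq:order}, the points of $K$ strictly above $w$ have the same types in both runs at all these times.

First, $w$ satisfies the same variables in both runs at time $\max(\mu(w),0)$. This is clear if $\mu(w)=-1$. Otherwise choose a maximal $x>w$ with $\lambda(x)=\mu(w)$. Then $\mu(x)<\lambda(x)$, so $x\in K$. In both runs $x$ is blank at time $\mu(w)$, and hence so is $w$.

Next, suppose that the variables agree at $w$ at one of the times $k$ in question. Every $x>w$ active at time $k$ lies in $K$, because $k\geq\lambda(x)$. It follows by induction on formulas that the types of $w$ agree at time $k$. Indeed, a counterexample to $\psi\to\chi$ or $\Box\psi$ in $K$ is a counterexample in the original model. Conversely, failure of $\psi\to\chi$ in the original model is witnessed by a maximal point refuting it. Failure of $\Box\psi$ is witnessed by an $R$-successor maximal among the points refuting $\psi$. For $\PLL$, take instead a maximal point above $w$ refuting $\Box\psi$, which is solid and refutes $\psi$. All these witnesses lie in $K$. Finally, the type at time $k$ determines the variables at time $k+1$. This proves the claim.

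Since $\mu(w)\leq N$, the two final valuations agree on $K$. Now suppose that two words give inequivalent substitutions, as witnessed at a point $w$ of some model. Let $K$ consist of $w$ and the essential points of both runs. By the claim, the substitutions also differ on $K$, whose height is at most $h=2r(2d+2)+1$.

Apply Lemma~\ref{lem:local} to the set of all formulas in our finitely many variables. By induction on $h$, it gives a computable bound $c$ on the number of theories of points in models of height at most $h$. An element $\sigma$ of $\langle\Sigma\rangle$ is determined by which of these theories contain $\sigma p$, for each $p\in X$. Thus $|\langle\Sigma\rangle|\leq2^{c|X|}$.
\end{proof}

\subsection{Runs of Large Rank}

The \emph{profile} of a point consists of its type, the information whether it is solid, and the two sets of types in Lemma~\ref{lem:local}. The number of profiles has a bound $m$ computable from $d$.

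For a word $\bu$, let $A(\bu)$ be the set of profiles occurring at the end of some run of $\bu$. For a word $\bz$, let $B(\bz)$ be the set of initial profiles of points whose strict successors all stay non-blank during the run of $\bz$. This property of a point depends only on its initial profile. By the definition of a control set and Lemma~\ref{lem:local}, an initial profile in $B(\bz)$ determines the profile of the point throughout the run of $\bz$.

Consider a run of $\bu\bz$ in a model $M$, and put $k=|\bu|$. The set $Z=\{x:\mu(x)<k\}$ is an upset. Its points are exactly those whose profile at time $k$ belongs to $B(\bz)$. Let $\bu'$ be another word. Suppose that for each $x\in Z$ we have a model $M_x$ with a root $x'$ whose profile at the end of the run of $\bu'$ is the profile of $x$ at time $k$.

The \emph{graft} $M'$ is the disjoint union of $M\setminus Z$ and all the $M_x$, with the following additions. For $w\in M\setminus Z$ and $y\in M_x$, put
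\[
w<y\iff w<x,\qquad\qquad
w\mathrel Ry\iff w\mathrel Rx\ \text{ or }\ (w<x\text{ and }x'\mathrel Ry).
\]
For $\PLL$, use instead the lax relation determined by the solid points of the pieces. The points of $M\setminus Z$ keep their parameters and are initially blank. The valuation is persistent because $x$ and $x'$ satisfy the same parameters, and $M'$ is an $L$-model. Write $w'=w$ for $w\in M\setminus Z$.

\begin{lemma}[Grafting]\label{lem:graft}
Identify time $|\bu'|+i$ in the run of $\bu'\bz$ on $M'$ with time $k+i$ in the run of $\bu\bz$ on $M$. Then, for every $w\in M$, the points $w$ and $w'$ have the same profile at all times from $\max(k,\mu(w))$ on.
\end{lemma}

\begin{proof}
For $w\in Z$, the two profiles agree at time $k$ and belong to $B(\bz)$, so they agree afterwards.

For $w\notin Z$, we have $\mu(w)\geq k$ and use induction from the top. By~\eqref{eq:order}, every $x>w$ has the same profile as $x'$ from time $\mu(w)$ on. At those times the cones of $x$ and $x'$ therefore contain the same types, and so do their sets of $R$-successors. By the definition of the graft, the two sets of types in the profile of $w$ are the same in $M$ and $M'$. In the lax case, this uses that $x$ is solid exactly when $x'$ is.

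Some $x>w$ is blank at time $\mu(w)$, and so is $x'$. Hence $w$ is blank at that time in both models. Lemma~\ref{lem:local} gives equality of the profiles at time $\mu(w)$, and then successively at all later times.
\end{proof}

\begin{lemma}[Pumping]\label{lem:pump}
If some run has rank greater than $2m4^m+1$, then some element of $\langle\Sigma\rangle$ is not periodic.
\end{lemma}

\begin{proof}
Let $M$ be the model of this run. Choose a chain of $2m4^m+2$ points with different values of $\lambda$. Discard the lowest point, and keep the first, third, fifth and so on of the others. For each of these $m4^m+1$ points $w$, cut the word at time $\lambda(w)+1$. Record $A$ of the prefix, $B$ of the suffix, and the profile of $w$ at that time.

Two of the points, say $y<x$, have the same record. The word is thus $\bu\bv\bz$, where
\[
|\bu|=\lambda(x)+1,\qquad|\bu\bv|=\lambda(y)+1,\qquad A(\bu)=A(\bu\bv),\qquad B(\bv\bz)=B(\bz),
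\]
and $\bv$ is nonempty. Let $\pi$ be the common recorded profile. A point of the original chain lies strictly between $y$ and $x$, so $\mu(y)\geq|\bu|$. We prove by induction on $n$:
\begin{enumerate}[label=(\roman*)]
\item $A(\bu)\cap B(\bv\bz)\subseteq A(\bu\bv^n)$;
\item some run of $\bu\bv^n$ has a point with final profile $\pi$ on whose cone $\lambda$ takes at least $n+1$ values.
\end{enumerate}
Both are clear for $n=0$. Assume them for $n$. By (i), any run of $\bu\bv\bz$ can be grafted at time $|\bu|$ with $\bu'=\bu\bv^n$.

For (i), take a profile in $A(\bu)\cap B(\bv\bz)=A(\bu\bv)\cap B(\bz)$. In some run of $\bu\bv\bz$, it is the profile at time $|\bu\bv|$ of a point $w$ with $\mu(w)<|\bu\bv|$. By Lemma~\ref{lem:graft}, the point $w'$ of a graft has this profile at time $|\bu\bv^{n+1}|$.

For (ii), graft $M$, choosing as $M_x$ the cone supplied by the induction hypothesis. Here $x\in Z$ and $y\notin Z$, so $y'$ sees all of $M_x$. Consider the run of $\bu\bv^{n+1}$ on the graft. By Lemma~\ref{lem:graft}, $x'$ is non-blank from time $|\bu\bv^n|$ on. The values of $\lambda$ on $M_x$ are therefore unchanged and are smaller than $|\bu\bv^n|$. Since $\mu(y)\leq\lambda(y)=|\bu\bv|-1$, the same lemma shows that $y'$ has final profile $\pi$ and that $\lambda(y')=|\bu\bv^{n+1}|-1$. This is a new value, and the induction is complete.

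Suppose that the substitution given by $\bv$ were periodic. Then the prefixes of the words $\bu\bv^n$ would give only a finite number $c$ of substitutions, so each run of such a word would contain at most $c$ different valuations. If two times have the same valuation, the earlier one is not a value of $\lambda$. Thus $\lambda$ would take at most $c+1$ values, contradicting (ii).
\end{proof}

\subsection{Construction of Control Sets}\label{sec:control}

\begin{theorem}\label{thm:positive}
Let $L\in\{\IEL^-,\IEL,\PLL\}$ and $|X|=1$, or let $L=\IPC$ and $|X|\leq2$. For a finite set $\Sigma$ of $X$-substitutions with arbitrary parameters, $\langle\Sigma\rangle$ is finite if and only if all its elements are periodic. Moreover, it is decidable, given $\Sigma$, whether $\langle\Sigma\rangle$ is finite.
\end{theorem}

\begin{proof}
It suffices to find a control set and compute its number $d$ of classes. If all elements are periodic, Lemma~\ref{lem:pump} then bounds the rank of all runs, and Lemma~\ref{lem:bounded} gives a computable bound on $|\langle\Sigma\rangle|$. Conversely, every element of a finite monoid is periodic. To decide finiteness, generate products up to equivalence until they are closed under multiplication by $\Sigma$ or their number exceeds the bound.

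\smallskip\noindent
\emph{Case 1: $X=\{p\}$, in any of the four logics.}
Let $\Phi$ consist of $p$ and the subformulas of the formulas $\sigma p$. If a point is non-blank before and after $\sigma$, then $p$ is true throughout its cone at both times. Its type does not change, so $\Phi$ is a control set.

\smallskip\noindent
\emph{Case 2: $X=\{p,q\}$ and $L=\IPC$.}
Write $\varphi(\alpha,\beta)$ for the result of substituting $\alpha,\beta$ for $p,q$ in $\varphi$. For $\sigma\in\Sigma$ and a fresh variable $z$, put
\[
f_{\sigma,1}(z)=(\sigma p\land\sigma q)(z,\top),\qquad f_{\sigma,2}(z)=(\sigma p\land\sigma q)(\top,z).
\]
Let $F$ be the set of all composites of these formulas, including $z$. By Theorem~\ref{thm:ruitenburg} and Case~1, $F$ is finite up to equivalence, so representatives can be computed. Let $\Phi_0$ consist of the subformulas of $\top$, of $p\land q$ and of the formulas $\sigma p\land\sigma q$. Put
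\[
\Phi=\Phi_0\cup\bigl\{\varphi(f(p\land q),\top),\ \varphi(\top,f(p\land q)):\varphi\in\Phi_0,\ f\in F\bigr\}.
\]
This set is finite up to equivalence, and its classes can be computed. It is closed under subformulas, by induction on the length of the composite $f$.

Suppose that $w$ is non-blank before and after $\sigma$. Then one of $p,q$ and one of $\sigma p,\sigma q$ are true at $w$, and the type of $w$ says which. Suppose, for example, that $q$ and $\sigma p$ are true, the other cases being symmetric. On the cone of $w$, the formula $p$ is equivalent to $p\land q$. Hence both $\sigma q$ and $\sigma(p\land q)$ are equivalent there to $f_{\sigma,1}(p\land q)$.

Consequently, on this cone, $\sigma$ takes $\varphi\in\Phi_0$ to a formula equivalent to $\varphi(\top,f_{\sigma,1}(p\land q))$. In the other members of $\Phi$, it has the effect of replacing $f(z)$ by $f(f_{\sigma,1}(z))$. All the resulting formulas belong to $\Phi$. So the type of $w$ before $\sigma$ determines its type afterwards.
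\end{proof}

Taking $\Sigma$ to be a singleton gives the following corollary.

\begin{corollary}
It is decidable whether the iteration of a given formula in one of its variables is periodic in $\IEL^-$, in $\IEL$, or in $\PLL$. It is also decidable whether a given $\{p,q\}$-substitution is periodic in $\IPC$.
\end{corollary}

\section{Stacks in Posets}

We now prepare the counterexamples. This section shows that computations with two stacks can be certified by labelled posets, using only conditions that relate consecutive steps.

\subsection{Machines}

Let $\Gamma$ be a finite alphabet. An \emph{operation} is $\push\gamma$ or $\pop\gamma$, with $\gamma\in\Gamma$. Regard pushes as opening brackets and pops as closing brackets. A word of operations is \emph{balanced} if it is well bracketed, regardless of the symbols. A \emph{block} consists of a push, a balanced \emph{interior}, and a pop. Every balanced word is a product of blocks. A word is \emph{narrow} if none of its factors is a product of four blocks. Note that a block with a narrow interior is narrow.

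A word is \emph{executable} if it can be carried out on some initial stack. Equivalently, in each block occurring as a factor, the first and last operations have the same symbol. Every executable word is a factor of an executable block.

A \emph{machine} is a finite directed multigraph with a pair of operations on each edge. A path is \emph{executable} if its two words of operations are. A machine is \emph{immortal} if it has arbitrarily long executable paths. It is \emph{square-free} if it has no executable path $uu$ with $u$ nonempty.

\begin{lemma}\label{lem:hooper}
Immortality of machines is undecidable, and there is an immortal square-free machine.
\end{lemma}

\begin{proof}
Hooper~\cite{Hooper} proved that it is undecidable whether a Turing machine runs forever from some configuration, arbitrary infinite tape contents being allowed. By compactness, this is equivalent to having arbitrarily long computations. A Turing machine gives a machine in our sense. The vertices are the pairs of a state and a scanned symbol, the stacks are the two sides of the tape, and each move pushes on one stack and pops from the other.

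An executable word acts on stacks as a partial map $\alpha\xi\mapsto\beta\xi$, for fixed words $\alpha,\beta$. If its square is executable, then one of $\alpha,\beta$ is a prefix of the other, and so all its powers are executable. Hence a machine that is not square-free is immortal. If the converse held, immortality would be recursively enumerable. Its complement is recursively enumerable, so it would be decidable.
\end{proof}

For explicit Turing machines without periodic behaviour, see~\cite{BCN}.

\begin{lemma}\label{lem:narrow}
From a machine $T$ one can compute a machine $T'$ with the following properties. Its edges are \emph{main} or \emph{auxiliary}, and each main edge is a copy of an edge of $T$.
\begin{enumerate}
\item Along every path of $T'$, exactly every third edge is main.
\item The executable paths of $T$ are exactly the sequences obtained from the main edges of executable paths of $T'$.
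\item Both words of operations of every executable path of $T'$ are narrow.
\end{enumerate}
\end{lemma}

\begin{proof}
Add a symbol $\#$. Between consecutive edges of $T$, insert two auxiliary steps. In each of them, either of $\push\#$ and $\pop\#$ may be chosen on each stack. Deleting $\#$ from the stacks turns an execution of the new machine into an execution of $T$.

Conversely, extend each word of an executable path of $T$ to an executable block. For every block inside it, with interior a product $b_1\cdots b_n$ of blocks, fill the $n+1$ gaps before, between and after the $b_i$ as follows. The first $\lfloor(n+1)/2\rfloor$ gaps receive two pushes of $\#$. The last $\lfloor(n+1)/2\rfloor$ gaps receive two pops of $\#$. The remaining gap, if there is one, receives $\push\#\,\pop\#$. Exactly two operations have been inserted between any two consecutive old ones. The result is executable, and every interior is now a product of at most three blocks.

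Finally, add to the vertices a counter in $\{0,1,2,3\}$ for each stack. A push of $\gamma$ is allowed at a counter value $c<3$; it pushes $(\gamma,c+1)$ and resets the counter to $0$. A pop of $\gamma$ pops some $(\gamma,c')$ and sets the counter to $c'$. In an executable path, each block raises the counter by one, which gives (3). The padded words above can be carried out with these counters, starting from $0$, so (2) still holds.
\end{proof}

\subsection{Layered Posets}

\begin{definition}[Layered poset]
A \emph{layered poset} of length $N$ over a finite set $Q$ is a finite poset with sets $S_k(x)\subseteq Q$, for $0\leq k\leq N$, such that $x\leq y$ implies $S_k(y)\subseteq S_k(x)$. It is \emph{regular} if:
\begin{enumerate}
\item every $x$ has a \emph{level} $\ell(x)\in\{0,\ldots,N\}$ such that $S_k(x)\neq\varnothing$ exactly for $k\leq\ell(x)$, and some point has level $N$;
\item whenever $a\in S_k(x)$, the point $x$ sees a point $y$ of level $k$ with $S_k(y)=\{a\}$.
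\end{enumerate}
\end{definition}

Given $\Gamma$, take a set $P$ with $32|\Gamma|+1$ elements, and put $\Lambda=P\times\{0,1\}^4$. The second component of an element of $\Lambda$ is its \emph{tag}. Since $\binom{|P|}{2}=|\Lambda||\Gamma|$, we can fix an injection $\kappa$ from $\Lambda\times\Gamma$ into the set of two-element subsets of $P$.

In a layered poset over $\Lambda$, a point $x$ is \emph{$0$-split at $k$} if $S_k(x)\neq\varnothing$. It is \emph{$(i+1)$-split at $k$} if it sees two points that are $i$-split at $k$ and whose sets $S_k$ have no tag in common. A point that sees an $i$-split point is $i$-split. In particular, an $(i+1)$-split point is $i$-split.

\begin{definition}\label{def:follow}
A layered poset over $\Lambda$ \emph{follows} $\push\gamma$ at step $k$ if, for all $x$:
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item if $(t,s)\in S_{k+1}(x)$, then $t\in\kappa(v,\gamma)$ for some $v\in S_k(x)$;
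\item if $|S_k(x)|\geq2$, then $x$ is $4$-split at $k+1$.
\end{enumerate}
It \emph{follows} $\pop\gamma$ at step $k$ if, for all $x$:
\begin{enumerate}[label=(B\arabic*),leftmargin=3em]
\item if $v\in S_{k+1}(x)$, then $S_k(y)=\kappa(v,\gamma)\times\{s\}$ for some $y\geq x$ and some tag $s$;
\item if $|S_k(x)|\geq2$, then $S_{k+1}(x)\neq\varnothing$.
\end{enumerate}
It follows a word $o_0\cdots o_{N-1}$ if it follows $o_k$ at step $k$ for every $k<N$.
\end{definition}

In both cases, $S_{k+1}(x)\neq\varnothing$ implies $S_k(x)\neq\varnothing$. Informally, a push breaks the pair $(v,\gamma)$ into two pieces, and the matching pop reassembles it. The tags prevent the reassembly of pieces with different origins.

\begin{lemma}\label{lem:sound}
Suppose that a layered poset follows $o_0\cdots o_{N-1}$ and that some $S_N(x)$ is nonempty. Then every narrow block in this word begins and ends with the same symbol.
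\end{lemma}

\begin{proof}
For a narrow balanced factor $o_k\cdots o_{l-1}$ that is a product of $j$ blocks, we prove two further statements by induction on its length:
\begin{enumerate}[label=(\alph*)]
\item $S_l(x)\subseteq S_k(x)$ for all $x$;
\item for all $i\geq0$, a point that is $(i+j)$-split at $k$ is $i$-split at $l$.
\end{enumerate}
They hold for the empty factor and are preserved by concatenation. So consider a block beginning with $\push\gamma$ and ending with $\pop\gamma'$. Its interior has at most three blocks. By (A2) and (b) for the interior,
\begin{equation}\label{eq:split}
|S_k(x)|\geq2\quad\Longrightarrow\quad x\text{ is $1$-split at }l-1.
\end{equation}

Let $v\in S_l(x)$. By (B1), some $y\geq x$ has $S_{l-1}(y)=\kappa(v,\gamma')\times\{s\}$. Only one tag occurs in this set, so~\eqref{eq:split} gives $|S_k(y)|\leq1$. By (a) for the interior, $S_{l-1}(y)\subseteq S_{k+1}(y)$. By (A1), it follows that $S_k(y)=\{v'\}$ for some $v'$ with $\kappa(v,\gamma')\subseteq\kappa(v',\gamma)$. Both sets have two elements, so $v=v'$ and $\gamma=\gamma'$. This proves (a). It also proves the assertion about the symbols, since some $S_l(x)$ is nonempty.

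We prove (b) by induction on $i$. If $x$ is $1$-split at $k$, then $|S_k(x)|\geq2$, so $|S_{l-1}(x)|\geq2$ by~\eqref{eq:split}, and $S_l(x)\neq\varnothing$ by (B2). If $x$ is $(i+2)$-split at $k$, its two witnesses are $i$-split at $l$ by the induction hypothesis. Their sets of tags remain disjoint by (a). Hence $x$ is $(i+1)$-split at $l$.
\end{proof}

\begin{lemma}\label{lem:complete}
Every executable word is followed by a regular layered poset.
\end{lemma}

\begin{proof}
We may assume that the word is balanced. To pass to a factor $o_k\cdots o_{l-1}$, keep the points with levels from $k$ to $l$ and renumber the sets.

We build a poset in which some points carry a mark $(k,v)$, and let $S_k(x)$ be the set of $v$ such that $x$ sees the mark $(k,v)$. New points are only added below old ones, so the sets of an old point never change.

Let $u=o_k\cdots o_{l-1}$ be a balanced factor, and let $x$ have level $k$ and $S_k(x)=\{v\}$. We construct a point $x^u\leq x$ by recursion on $u$. If $u$ is empty, put $x^u=x$. If $u$ is a block $u_1$ followed by a nonempty balanced word $u_2$, put $x^u=(x^{u_1})^{u_2}$. If $u=\push\gamma\cdot u'\cdot\pop\gamma$, proceed as follows.
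\begin{itemize}
\item For each $t\in\kappa(v,\gamma)$ and each tag $s$, add a point $x_{t,s}$ below $x$ with the mark $(k+1,(t,s))$, and construct $x_{t,s}^{u'}$.
\item For each tag $s$, add a point $y_s$ with the mark $(l,v)$ below the two points $x_{t,s}^{u'}$.
\item For each binary string $s$ of length less than $4$, add an unmarked point $y_s$ below $y_{s0}$ and $y_{s1}$. Put $x^u=y_\varepsilon$, where $\varepsilon$ is the empty string.
\end{itemize}
The following statements hold by induction on $u$.
\begin{enumerate}[label=(\roman*)]
\item Every new point $z$ has level at most $l$, has $S_l(z)\subseteq\{v\}$, and has $S_j(z)=S_j(x)$ for $j\leq k$.
\item The point $x^u$ has level $l$ and satisfies the conclusion of (A2) or (B2), as appropriate, at every step of $u$.
\item The point $x$ and all new points satisfy (A2) or (B2) at every step of $u$.
\end{enumerate}
Statement (i) is immediate from the construction. For (ii) in the case of a block, the tags in $S_{k+1}(y_s)$ are exactly those extending $s$, so $y_\varepsilon$ is $4$-split at $k+1$. The conclusions at the steps of $u'$ pass down from the points $x_{t,s}^{u'}$, and the last one holds because $y_\varepsilon$ has level $l$. For a product, the conclusions at the steps of $u_1$ pass down from $x^{u_1}$.

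For (iii) in the case of a block, all the points concerned have $|S_k|=1$, so (A2) holds at step $k$. At the later steps, the points $y_s$ satisfy the conclusions, as in (ii). The other new points satisfy the conditions at the steps of $u'$ by induction, and have $|S_{l-1}|\leq1$ by (i). For a product, the points added for $u_1$ fail the hypotheses at all steps of $u_2$, by (i). The points added for $u_2$ see $x^{u_1}$, so they satisfy the conclusions at all steps of $u_1$.

Apply the construction to the whole word, starting from a single point with a mark $(0,v)$. Conditions (A2) and (B2) hold by (iii). Conditions (A1) and (B1) are witnessed by the marked points $x_{t,s}$ and $y_s$, respectively. Finally, a point with a mark $(j+1,v)$ sees a mark with first component $j$, and sees no other marked point with first component greater than $j$. This gives regularity.
\end{proof}

Now let $T'$ be as in Lemma~\ref{lem:narrow}, with edge set $E$, and put $Q=E\times\Lambda\times\Lambda$. A layered poset over $Q$ \emph{follows the edge $e$ at step $k$} if:
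\begin{itemize}
\item every element of every $S_k(x)$ has first component $e$;
\item the first component of every element of every $S_{k+1}(x)$ starts where $e$ ends;
\item the two projections to $\Lambda$ follow the two operations of $e$ at step $k$.
\end{itemize}

\begin{corollary}\label{cor:paths}
\leavevmode
\begin{enumerate}
\item If a layered poset over $Q$ follows $e_k$ at step $k$ for all $k<N$, and some $S_N(x)$ is nonempty, then $e_0\cdots e_{N-1}$ is an executable path of $T'$.
\item If $e_0\cdots e_N$ is an executable path of $T'$, then some regular layered poset of length $N$ over $Q$ follows $e_k$ at step $k$ for all $k<N$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), all sets $S_k(x)$ of this point $x$ are nonempty, so the edges form a path. Suppose that it is not executable, and take its shortest non-executable prefix. On one stack, the last operation of this prefix closes a block that was opened with a different symbol. The interior of the block lies in an executable path, so it is narrow. This contradicts Lemma~\ref{lem:sound}.

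For (2), take posets $W_1,W_2$ for the two words of $e_0\cdots e_{N-1}$ from Lemma~\ref{lem:complete}. Order the pairs $(x_1,x_2)$ with $\ell(x_1)=\ell(x_2)$ componentwise, and put
\[
S_k(x_1,x_2)=\{e_k\}\times S_k(x_1)\times S_k(x_2).
\]
This layered poset is regular. In $W_1$ and $W_2$, every point sees points of all smaller levels, so each projection maps the cone of $(x_1,x_2)$ onto the cone of $x_i$. The conditions of Definition~\ref{def:follow} therefore transfer from $W_i$.
\end{proof}

\section{Failure of the Burnside Property}

It remains to read a layered poset by substitutions. Two intuitionistic variables, or one modal variable, suffice to pass from each step to the next. One further variable records whether the required conditions have held so far.

\begin{lemma}\label{lem:reader}
Let $Y=\{p,q\}$ in the box-free language, or $Y=\{p\}$ in the modal language. From a finite nonempty set $Q$ one can compute a $Y$-substitution $\tau$ without parameters and formulas $\nu_a$, for $a\in Q$, in the variables $Y$, with the following properties.
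\begin{enumerate}
\item The formulas $\bigwedge Y\to\bigwedge_a\nu_a$ and $\bigwedge_a\nu_a\to\tau(\bigwedge Y)$ are true in all models.
\item Let $W$ be a regular layered poset of length $N$ over $Q$. Let $W^*$ be $W$ with a new greatest point $*$ of level $-1$, all of whose sets $S_k$ are empty. There are a serial lax model $M$ and a surjection $\pi\colon M\to W^*$ that maps the cone of each $w$ onto the cone of $\pi w$ and satisfies
\[
w\notin\|\tau^k\nu_a\|\iff a\in S_k(\pi w)\qquad(0\leq k\leq N).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Indices.}
We use disjoint index sets $I_0,\ldots,I_D$. Each $t\in I_j$ with $j\geq1$ has a two-element set $c(t)\subseteq I_{j-1}$. In the box-free case, begin with $I_0=\{1,2,3,4\}$ and $I_1=\{5,6,7,8\}$, where
\[
c(5)=\{1,2\},\quad c(6)=\{1,3\},\quad c(7)=\{2,3\},\quad c(8)=\{3,4\}.
\]
In the modal case, begin with $I_0=\{1,2,3\}$, $I_1=\{4,5,6\}$ and $I_2=\{7,8,9,10\}$, where
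\begin{gather*}
c(4)=\{1,3\},\quad c(5)=c(6)=\{1,2\},\\
c(7)=\{4,5\},\quad c(8)=\{4,6\},\quad c(9)=c(10)=\{5,6\}.
\end{gather*}
In this case the indices $1,6,10$ are declared hollow. All other indices, in both cases, are solid.

Each further set $I_{j+1}$ has exactly one index $t$ for each two-element subset $c(t)$ of $I_j$. The sizes continue $6,15,105,\ldots$. We can thus choose $D\geq2$ and an injection, also written $c$, from $Q\times I_0$ into the set of two-element subsets of $I_D$.

\smallskip\noindent
\emph{The frame.}
Take all pairs $(x,t)$ with $x\in W^*$ and $t$ an index. If $t\in I_j$, the pair lies in \emph{row} $(\ell(x),j)$. Rows are listed lexicographically. Put $C(x,t)=c(t)$ for $t\notin I_0$, and
\[
C(x,i)=\bigcup\{c(a,i):a\in S_{\ell(x)}(x)\}\qquad(x\in W,\ i\in I_0).
\]
Let $(x,t)\leq(y,t')$ if $x\leq y$ and one of the following holds:
\begin{itemize}
\item the two pairs are in the same row, and $t=t'$;
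\item the pair $(y,t')$ is one row earlier, and $t'\in C(x,t)$;
\item the pair $(y,t')$ is at least two rows earlier.
\end{itemize}
This is a partial order, since $C(y,t)\subseteq C(x,t)$ when $x\leq y$ have the same level. Add a solid greatest point, and take the lax relation in which $(x,t)$ is solid exactly when $t$ is. This relation is serial. Put $\pi(x,t)=x$, and send the greatest point to $*$. If $y\geq x$, then $(x,t)$ sees $(y,t)$ when the levels are equal, and sees $(y,1)$ otherwise. So $\pi$ maps cones onto cones.

Fix a level $k\geq-1$, and let $\delta_t$ be the upset of points that see no $(y,t)$ with $\ell(y)=k$. We apply connectives to upsets in the usual way. Consider the set of indices that a point $(x,t)$ sees in row $(k,j)$. By regularity, it is empty if the point is in an earlier row, $\{t\}$ if it is in that row, $C(x,t)$ if it is in the next row, and $I_j$ if it is in a later row. Since $|I_j|\geq3$, for a two-element set $H\subseteq I_j$ the upset
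\[
J_H=\bigwedge_{t\in I_j\setminus H}\delta_t\to\bigvee_{t\in H}\delta_t
\]
fails exactly at the points that see some $(x,t)$ in the next row with $C(x,t)=H$. In particular, $\delta_t=J_{c(t)}$ whenever $t\notin I_0$ and no other index has the same set $c(t)$.

\smallskip\noindent
\emph{Coding a level in the box-free case.}
We say that the variables \emph{code level $k$} if
\begin{equation}\label{eq:code2}
p=\delta_1\land(\delta_2\lor\delta_3)\land(\delta_3\lor\delta_4),\qquad
q=\delta_2\land(\delta_1\lor\delta_3)\land(\delta_3\lor\delta_4).
\end{equation}
Both variables are then true before row $(k,0)$ and false after it. Within that row, $p$ fails exactly at index $1$, and $q$ fails exactly at index $2$. Consequently,
\begin{gather*}
\delta_1=q\to p,\qquad\delta_2=p\to q,\qquad
\delta_6=\delta_2\to(\delta_1\lor q),\qquad\delta_7=\delta_1\to(\delta_2\lor p),\\
\delta_8=(\delta_1\land\delta_2)\to(p\lor q),\qquad
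\delta_5=(\delta_6\land\delta_7\land\delta_8)\to(\delta_1\lor\delta_2).
\end{gather*}
For the last equation, note that every point after row $(k,1)$ sees one of the indices $6,7,8$ in that row.

\smallskip\noindent
\emph{Coding a level in the modal case.}
Here the variable codes level $k$ if
\begin{equation}\label{eq:code1}
p=\delta_1\land\delta_2.
\end{equation}
Let $t$ be a solid index and $t'$ a hollow index of the same row, and put $U=\delta_t\land\delta_{t'}$. The points of that row with index $t'$ lie in $\Box U\setminus U$, and every point of $\Box U\setminus U$ sees one of them. Hence
\[
\delta_{t'}=\Box U\to U,\qquad\delta_t=\delta_{t'}\to U.
\]
This recovers $\delta_1$ and $\delta_2$ from $p$. It then recovers $\delta_5$ and $\delta_6$, because $\delta_5\land\delta_6=\delta_1\lor\delta_2$. The points in $\delta_2$ that refute $p$ are the points of level $k$ with the hollow index $1$ or the solid index $4$. Thus $\delta_4=\delta_2\to\Box p$. Finally, $\delta_9$ and $\delta_{10}$ are recovered from $\delta_9\land\delta_{10}=J_{\{5,6\}}$.

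\smallskip\noindent
\emph{The substitution.}
In both cases, the remaining sets $\delta_t$ with $t\notin I_0$ are given by $J_{c(t)}$. We have therefore expressed each $J_{c(a,i)}$ by a formula in the variables $Y$. This formula does not contain $\bot$ and does not depend on $W$ or $k$. Define
\[
\nu_a=\bigwedge_{i\in I_0}J_{c(a,i)},\qquad\delta'_i=\bigwedge_{a\in Q}J_{c(a,i)}.
\]
Define $\tau$ by the right-hand sides of~\eqref{eq:code2} or~\eqref{eq:code1}, with $\delta'_i$ in place of $\delta_i$. A formula without $\bot$ is true wherever all its variables are, and $\bigwedge_a\nu_a$ is equivalent to $\bigwedge_i\delta'_i$. This gives (1).

Suppose that the variables code level $k-1$, where $0\leq k\leq N$. By the injectivity of $c$, the formula $J_{c(a,i)}$ fails exactly at the points that see some $(y,i)$ with $\ell(y)=k$ and $S_k(y)=\{a\}$. By regularity, every $(x,i)$ with $\ell(x)=k$ sees such a point for some $a$. Hence $\delta'_i$ defines the set $\delta_i$ of level $k$, and after applying $\tau$ the variables code level $k$.

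Moreover, if $x\leq y$ and $\ell(y)=k$, then every $(x,t)$ sees $(y,i)$ for some $i\in I_0$. By regularity again, $\nu_a$ fails at $(x,t)$ exactly when $a\in S_k(x)$. Letting the initial valuation code level $-1$, we obtain (2).
\end{proof}

\begin{theorem}\label{thm:negative}
Let $L=\IPC$ and $X=\{p,q,r\}$, or let $\IEL^-\subseteq L\subseteq\IEL+\PLL$ and $X=\{p,r\}$.
\begin{enumerate}
\item There is a finite set $\Sigma$ of $X$-substitutions without parameters such that $\langle\Sigma\rangle$ is infinite and $\sigma^2\equiv\sigma^3$ for all $\sigma\in\langle\Sigma\rangle$.
\item It is undecidable whether a given finite set of $X$-substitutions without parameters generates a finite monoid.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a machine $T$ with at least one edge, take $T'$ and $Q$ as in Section~4. Apply Lemma~\ref{lem:reader} with $Y=X\setminus\{r\}$. Every model becomes a layered poset, of any chosen length, if we put
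\[
S_k(w)=\{a\in Q:w\notin\|\tau^k\nu_a\|\}.
\]

For each edge $e$ of $T'$, we can compute a formula $\theta_e$ in the variables $Y$ such that $\tau^k\theta_e$ is true at $w$ exactly when the cone of $w$ follows $e$ at step $k$. To see this, note that a Boolean combination of formulas can be written as a conjunction of clauses. It holds at all points of a cone exactly when the corresponding conjunction of implications is true at the root. The conditions for following $e$ at step $0$ are built from the formulas $\nu_a$ and $\tau\nu_a$ by Boolean operations and quantification over cones. For being $i$-split, take a finite disjunction over the possible sets of tags. This gives $\theta_e$, and applying $\tau^k$ shifts the step to $k$.

Define the $X$-substitution $\sigma_e$ by
\[
\sigma_er=r\land\theta_e,\qquad\sigma_ey=r\land\theta_e\land\tau y\quad(y\in Y).
\]
Let $\Sigma_T$ consist of all products $\sigma_e\sigma_{e'}\sigma_{e''}$ in which $e$ is main and $e',e''$ are auxiliary. Since truth depends only on cones, an induction shows that the run of $\sigma_{e_0}\cdots\sigma_{e_{N-1}}$ in any model satisfies, for $1\leq k\leq N$,
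\begin{equation}\label{eq:run}
V_k(r)=U_k:=V(r)\cap\bigcap_{j<k}\|\tau^j\theta_{e_j}\|,\qquad
V_k(y)=U_k\cap\|\tau^ky\|\quad(y\in Y).
\end{equation}
Here $\|\cdot\|$ refers to the initial valuation.

\smallskip\noindent
\emph{Claim 1.} Let $\sigma$ be a product of $n\geq1$ members of $\Sigma_T$ whose main edges do not give an executable path of $T$. Then $\sigma\sigma_e\equiv\sigma$ for every edge $e$.

\smallskip
Write $\sigma=\sigma_{e_0}\cdots\sigma_{e_{N-1}}$ with $N=3n$, and let $w\in U_N$ in any model. If $S_{N-1}(w)$ were nonempty, Corollary~\ref{cor:paths}(1) would make $e_0\cdots e_{N-2}$ an executable path of $T'$. This path contains all $n$ main edges, contrary to the assumption and Lemma~\ref{lem:narrow}(2). So $S_{N-1}(w)=\varnothing$. By Lemma~\ref{lem:reader}(1), $\tau^Ny$ is true at $w$ for all $y\in Y$. Thus $V_N$ assigns $U_N$ to every variable in $X$.

This valuation is fixed by $\sigma_e$. Outside $U_N$, the variable $r$ is false, so all variables stay false. Inside $U_N$, all formulas $\nu_a$, $\tau y$ and $\tau\nu_a$ are true by Lemma~\ref{lem:reader}(1), and $\theta_e$ holds vacuously. The claim follows by completeness of $\IPC$ or $\IEL^-$.

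\smallskip\noindent
\emph{Claim 2.} If $T$ is immortal, then $\langle\Sigma_T\rangle$ is infinite.

\smallskip
For every $n$, the machine $T'$ has an executable path $e_0\cdots e_{3n}$ beginning with a main edge. Apply Corollary~\ref{cor:paths}(2) and then Lemma~\ref{lem:reader}(2), and make $r$ true everywhere. Since $\pi$ maps cones onto cones, each $\tau^j\theta_{e_j}$ with $j<3n$ is true everywhere. By~\eqref{eq:run}, the formula $\bigwedge_a\nu_a$ fails at time $k\leq3n$ exactly at the points $w$ with $\ell(\pi w)\geq k$. Every level occurs, so $V_0,V_3,\ldots,V_{3n}$ are different. The model is serial and lax, and therefore validates $L$. Hence $|\langle\Sigma_T\rangle|>n$, which proves the claim.

\smallskip
For (1), let $T$ be immortal and square-free, by Lemma~\ref{lem:hooper}. Claim~2 shows that $\langle\Sigma_T\rangle$ is infinite. Claim~1 applies to the square of every nonempty product $\sigma$ of generators and gives $\sigma^2\equiv\sigma^3$.

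For (2), suppose that $T$ is not immortal. Then, for some $n\geq1$, Claim~1 applies to every product of $n$ generators. Every element is thus a product of at most $n$ generators, and $\langle\Sigma_T\rangle$ is finite. Together with Claim~2, this shows that $\langle\Sigma_T\rangle$ is infinite exactly when $T$ is immortal. The latter is undecidable by Lemma~\ref{lem:hooper}.
\end{proof}

\begin{corollary}
Let $n\geq1$. Each of $\IEL^-$, $\IEL$ and $\PLL$ has the Burnside property in $n$ variables if and only if $n=1$. The logic $\IPC$ has it if and only if $n\leq2$. In exactly these cases, finiteness of finitely generated monoids of substitutions in $n$ variables is decidable.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:positive} and~\ref{thm:negative}, noting that an $X$-substitution is an $X'$-substitution whenever $X\subseteq X'$.
\end{proof}

\section{Conclusion and Future Work}

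Making the modality idempotent stops the iteration behind Li's counterexample, but it does not restore Ruitenburg's theorem. In its place, $\IEL^-$, $\IEL$ and $\PLL$ have the Burnside property and a decidable finiteness problem in one variable. The logic $\IPC$ has both in two variables. In each case, both are lost with one more variable.

The decision procedure of Theorem~\ref{thm:positive} uses a non-elementary bound, and we do not know the complexity of the problem. Its proof also relies on closure of the class of models under restriction and grafting. It would be interesting to know which other extensions of $\IEL^-$ have the Burnside property in one variable, and which of them satisfy Ruitenburg's theorem itself.

\end{document}
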